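# BI-LEVEL STOCHASTIC APPROXIMATION WITH ARBITRARILY SLOW SAMPLE GROWTH: CONVERGENCE, RATES AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a bi-level stochastic approximation method that maximizes revenue minus the optimal value of a stochastic program, using the multipliers of a sampled program as marginal costs. We assume a convex Lipschitz inner problem over a compact set, a revenue with bounded Lipschitz gradient, a profit with bounded superlevel sets, and Robbins–Monro step sizes. With independent batches and exact inner solves, every nondecreasing unbounded sequence of sample sizes gives almost sure convergence to the stationary set. No growth rate, differentiability of the cost, or Sard condition is needed. Monotonicity cannot simply be dropped. For a two-stage linear program with separable quadratic revenue on a 52-dimensional box, bounded fluctuations around such a sequence produce a non-stationary limit point almost surely. For linear programs with finite recourse and right-hand-side uncertainty, we also prove a finite-time bound whose dependence on the number of scenarios is of optimal order.

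## 1 INTRODUCTION

A hydroelectric authority that trades on the spot market faces two linked decisions: how much power to export, and how to dispatch its plants under uncertain demand and river flow. Wollega, Ghosh, and Squillante (2016), henceforth WGS, treat these on two levels. An outer stochastic approximation (SA) recursion updates the export plan. At iteration $t$ it reads the marginal cost of exports from a sample-average approximation (SAA) of the dispatch problem with $n_t$ scenarios. Their Theorem 1, given with a proof sketch, asserts almost sure (a.s.) convergence to the stationary set under three conditions: the step sizes are of Robbins–Monro type, $n_t\to\infty$, and the export gradient of the expected recourse cost exists and is continuous in the dispatch decision.

The difficulty is that the SAA marginal cost is biased, and the bias may vanish arbitrarily slowly. Existing theory handles bias in two ways. The first requires it to be summable against the step sizes (e.g., Karandikar and Vidyasagar 2023), which imposes a growth rate on $n_t$. The second uses the limiting differential equation (Benaïm 1996) and a Sard-type condition on the stationary values. That condition follows from high smoothness (Tadić and Doucet 2017) or tame structure (Davis et al. 2020; Bolte et al. 2024), but the optimal value of a stochastic program need have neither. Standard bi-level rates assume a smooth, strongly convex inner problem (Ghadimi and Wang 2018).

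The closest result on slow growth is due to Atenas et al. (2026), who allow any nondecreasing unbounded sample sizes. Their objective is an expectation of upper-$C^2$ functions plus a known term, and their samples are nested. It contains no inner optimization, which is the source of the bias here.

Our analysis uses several known ideas. The Moreau envelope as a Lyapunov function is due to Davis and Drusvyatskiy (2019), and Li and Milzarek (2022) derived a.s. convergence from it for unbiased methods. Levy et al. (2020) used the fact that a biased mini-batch gradient is unbiased for a surrogate objective. Monotonicity of the expected SAA value is proved in Mak, Morton, and Wood (1999). One-step estimates of order $n^{-3/2}$ appear in Mairal et al. (2010). Further credits accompany the lemmas.

The contributions of this paper are:

- **Convergence under arbitrarily slow growth** (Theorem 1). Under the assumptions of Section 2, with independent batches, every nondecreasing unbounded sequence $n_t$ gives a.s. convergence. The inner problem may be any convex Lipschitz program over a compact set. Differentiability of the cost is not assumed, and boundedness of the iterates is proved.
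- **A finite-time bound** (Theorem 2). For linear recourse, sampling contributes $O(1/n)$ to the squared stationarity measure, for every integrable distribution and any reuse of scenarios. An argument through optimal values gives only $O(n^{-1/2})$. The order $1/n$ is optimal among all methods.
- **A counterexample** (Theorem 3). For the recursion projected on a box, the three conditions of WGS do not suffice, even with separable quadratic revenue. Some restriction beyond $n_t\to\infty$ is therefore necessary.

Section 2 formulates the problem and Section 3 describes the algorithm. Section 4 contains the convergence analysis, and Section 5 the counterexample.

## 2 PROBLEM FORMULATION

Let $e\in\mathbb R^K$ be the export plan and $x\in\mathbb R^\ell$ the dispatch decision. Write $z=(x,e)$ and $d=\ell+K$. Let $H(z,\omega)$ be the total cost in scenario $\omega$, including the first-stage cost. The problem is

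$$\max_{e\in\mathcal E}\ p(e)=r(e)-c(e),\tag{OUTER}$$

$$c(e)=\min_{x\in X}h(x,e),\qquad h(z)=\mathbb E H(z,\omega).\tag{INNER}$$

For i.i.d. scenarios $\omega_1,\dots,\omega_n$, put

$$c_n(e)=\min_{x\in X}h_n(x,e),\qquad h_n(z)=\frac1n\sum_{i=1}^nH(z,\omega_i),\tag{INNER SAA}$$

and $\bar c_n=\mathbb Ec_n$. We assume the following throughout.

**(A1)** The set $X$ is nonempty, compact and convex. The function $H$ is convex and $L$-Lipschitz in $z\in\mathbb R^d$, and integrable in $\omega$.

**(A2)** The set $\mathcal E$ is nonempty, closed and convex; $\mathcal E=\mathbb R^K$ is allowed. On $\mathcal E$, the gradient $\nabla r$ is bounded by $L_r$ and is $\rho$-Lipschitz, where $\rho>0$. The superlevel sets of $p$ in $\mathcal E$ are bounded.

These regularity assumptions are not part of the statement in WGS. Some condition on superlevel sets is needed, since otherwise there may be no stationary point.

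The functions $c$, $c_n$ and $\bar c_n$ are convex and $L$-Lipschitz. Set $M=L+L_r$ and $F=-p$. With $N_{\mathcal E}$ the normal cone, the stationary set is

$$\mathcal E^*=\{e\in\mathcal E:\ \nabla r(e)\in\partial c(e)+N_{\mathcal E}(e)\}.$$

For $\mathcal E=\mathbb R^K$ and differentiable $c$, this is the set $\{\nabla p=0\}$ of WGS.

### 2.1 Linear Recourse

We say that the recourse is *linear* if $X$ is a polytope $\{x:Ax\le b\}$ and

$$H(z,\omega)=\max_{1\le v\le V}\{\langle w_v,z\rangle+\alpha_v(\omega)\},\qquad |w_v|\le L,\quad V\ge2,\tag{1}$$

with deterministic slopes $w_v$ and integrable intercepts $\alpha_v$ of arbitrary joint law.

The second stage in WGS is a linear program in which $z$ and the randomness enter only the right-hand side. Suppose its value is a.s. finite for $x\in X$ and $e$ in an open set containing $\mathcal E$, as when imbalances are allowed at a penalty. Then duality gives (1) there, with one piece for each minimal face of the dual polyhedron. Conversely, every function (1) is the value of a linear program of this kind.

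## 3 BI-LEVEL STOCHASTIC APPROXIMATION

**Algorithm 1.** Fix $e^{(0)}\in\mathcal E$, and deterministic step sizes $\varepsilon_t>0$ and sample sizes $n_t$. For $t=0,1,\dots$:

1. Take a batch of $n_t$ i.i.d. scenarios and solve (INNER SAA) at $e^{(t)}$.
2. Choose, measurably, a subgradient $D_t\in\partial c_{n_t}(e^{(t)})$.
3. Set $e^{(t+1)}=\Pi_{\mathcal E}\big(e^{(t)}+\varepsilon_t(\nabla r(e^{(t)})-D_t)\big)$, where $\Pi_{\mathcal E}$ is the projection.

This is the WGS recursion, with the sign chosen for ascent and an optional projection.

For a linear program, $D_t$ is the average of the scenario multipliers of the balance constraints, taken from an optimal dual solution of the whole sampled program. Multipliers chosen separately for each scenario need not give a subgradient. For example, if $H=|x-e|$ and $X=[-1,1]$, then $c$ vanishes near $e=0$, although every number in $[-1,1]$ is a second-stage multiplier there. Remark 1 treats separately chosen multipliers.

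To measure stationarity, let $q$ be convex and $L$-Lipschitz, and define

$$\Phi_q(e)=\min_{u\in\mathcal E}\{q(u)-r(u)+\rho|u-e|^2\},\qquad R_q(e)=2\rho\,(e-P_q(e)).$$

Here $P_q(e)$ is the minimizer, which is unique because the objective is $\rho$-strongly convex. We omit the subscript when $q=c$. The optimality condition reads

$$R(e)\in\partial c(P(e))-\nabla r(P(e))+N_{\mathcal E}(P(e)).$$

Thus $R(e)=0$ exactly when $e\in\mathcal E^*$. In general, $e$ lies within $|R(e)|/2\rho$ of a point whose stationarity residual is at most $|R(e)|$.

## 4 CONVERGENCE ANALYSIS

In this section $C$ denotes a universal constant.

### 4.1 Estimating the Gradient of $c$

The first lemma shows that the surrogate costs $\bar c_n$ have finite total variation in the supremum norm.

**Lemma 4.1.** *With $\Gamma=CL\sqrt\ell\,\operatorname{diam}X$, for all $m,n\ge1$,*

$$\|c-\bar c_n\|_\infty\le\Gamma n^{-1/2},\qquad \|\bar c_m-\bar c_n\|_\infty\le2\Gamma\,|m^{-1/2}-n^{-1/2}|.$$

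*Proof.* Fix $e$ and put $Z(x)=(h-h_n)(x,e)$. This process is centered, and by Hoeffding's inequality its increments are sub-Gaussian with scale $L|x-x'|/\sqrt n$. Dudley's entropy bound (van der Vaart and Wellner 1996, Corollary 2.2.8) gives $\mathbb E\sup_XZ\le\Gamma/\sqrt n$.

Let $x_n$ be a measurable minimizer of $h_n(\cdot,e)$. We have $\bar c_n(e)\le c(e)$ and $c(e)-c_n(e)\le Z(x_n)$, which proves the first claim.

The function $h_{n+1}$ is the average of its $n+1$ leave-one-out versions, so $\bar c_{n+1}\ge\bar c_n$. On the other hand,

$$c_{n+1}(e)\le\frac{n\,c_n(e)+H(x_n,e,\omega_{n+1})}{n+1},$$

and $\omega_{n+1}$ is independent of $x_n$. Hence

$$0\le\bar c_{n+1}(e)-\bar c_n(e)\le\frac{\mathbb EZ(x_n)}{n+1}\le\frac{\Gamma}{(n+1)\sqrt n}\le2\Gamma\Big(\frac1{\sqrt n}-\frac1{\sqrt{n+1}}\Big).$$

Summing over $n$ proves the second claim. ∎

For linear recourse we can also control slopes. Let $\mathcal A\subset\mathbb R^d$ consist of the differences $w_v-w_{v'}$, the rows of $A$ padded with zeros, and the coordinate vectors. A *cell* is a cone obtained by prescribing a weak sign of $\langle a,y\rangle$ for every $a\in\mathcal A$. Each cell is a polyhedral cone contained in an orthant. Writing $g_e$ for the $e$-component of $g$, define

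$$\kappa=\sqrt K\,\max\{|g|/\|g_e\|_1:\ g\text{ spans an extreme ray of a cell},\ g_e\ne0\}.$$

This constant does not depend on the distribution. The next proof uses the sign-compatible decompositions of proximity theory (Cook et al. 1986; Murota, Saito, and Weismantel 2004).

**Lemma 4.2.** *For linear recourse, let $\eta_n$ be the Lipschitz constant of $h_n-h$. Then $c_n-c$ is $\kappa\eta_n$-Lipschitz. Consequently, for every $e$, each element of $\partial c_n(e)$ lies within $\kappa\eta_n$ of $\partial c(e)$.*

*Proof.* We first show that, for $y^1,y^2$ in a common cell,

$$H(z+y^1,\omega)+H(z+y^2,\omega)\le H(z,\omega)+H(z+y^1+y^2,\omega).\tag{2}$$

Let $v$ and $v'$ attain the maximum in (1) at $z+y^1$ and $z+y^2$, respectively. If $\langle w_v-w_{v'},y^2\rangle\ge0$, bound the right side from below using piece $v'$ at $z$ and piece $v$ at $z+y^1+y^2$. Otherwise $\langle w_v-w_{v'},y^1\rangle\le0$, and we exchange the two pieces. This proves (2), which then also holds for $h_n$.

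Let $z=(x,e)$ attain $c(e)$, and let $z'=(x',e')$ attain $c_n(e')$. Expand $z'-z$ in extreme rays of a cell containing it. Let $y^1$ collect the rays with nonzero $e$-component, and $y^2$ the others. Since the rays share an orthant, $|y^1|\le\kappa|e'-e|$.

Each row of $A$ has the same weak sign on $y^1$ and $y^2$. Therefore $z+y^1$ and $z+y^2$ both have their $x$-component in $X$. Their $e$-components are $e'$ and $e$, respectively. By (2),

$$\begin{aligned}c(e')+c_n(e)&\le h(z+y^1)+h_n(z+y^2)\\&\le(h-h_n)(z+y^1)-(h-h_n)(z)+c(e)+c_n(e')\\&\le\kappa\eta_n|e'-e|+c(e)+c_n(e').\end{aligned}$$

Exchanging $e$ and $e'$ gives the Lipschitz bound. The directional derivatives of $c_n$ and $c$ in unit directions therefore differ by at most $\kappa\eta_n$. They are the support functions of the subdifferentials, so the last claim follows. ∎

The next estimate, which concerns the costs before minimization, is of a known type (Römisch and Schultz 1996; Ruan 2024; Tian and Royset 2026).

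**Lemma 4.3.** *For linear recourse, $\mathbb E\eta_n^2\le\sigma^2/n$, where $\sigma^2=CL^2d\log V$.*

*Proof.* Let $g(z,\omega)=w_v$ for the smallest maximizing index $v$ in (1). Its sample mean and its expectation are subgradients of $h_n$ and $h$. A subgradient selection is continuous at points of differentiability. Hence $\eta_n=\operatorname{ess\,sup}|\nabla h_n-\nabla h|$ is at most the largest deviation between sample mean and expectation over the class

$$\{\langle u,g(z,\cdot)\rangle:\ z,u\in\mathbb Q^d,\ |u|\le1\}.$$

Given $m\ge2d$ pairs $(\omega_i,t_i)$, the inequalities $t_i<\langle u,g(z,\omega_i)\rangle$ are decided by the signs of at most $mV^2$ affine functions of $(z,u)$. These have at most $(CmV^2/d)^{2d}$ sign patterns. So the subgraphs of the class can shatter $m$ points only if $m\le Cd\log V$.

For a countable class bounded by $L$ with VC-subgraph dimension $m$, the expected squared largest deviation is at most $CL^2m/n$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). ∎

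### 4.2 Convergence of Algorithm 1

We first record the standard properties of the envelope.

**Lemma 4.4.** *Let $q,q'$ be convex and $L$-Lipschitz, and let $e\in\mathcal E$.*

1. *$R_q$ is $6\rho$-Lipschitz on $\mathbb R^K$, $|R_q(e)|\le2M$, and $0\le(q-r-\Phi_q)(e)\le M|R_q(e)|/2\rho$.*
2. *$\|\Phi_q-\Phi_{q'}\|_\infty\le\|q-q'\|_\infty$ and $|R_q(e)-R_{q'}(e)|^2\le8\rho\|q-q'\|_\infty$.*
3. *If $s\in\partial q(e)$, then $\langle R_q(e),s-\nabla r(e)\rangle\ge\frac12|R_q(e)|^2$.*
4. *For all $g$ and $\varepsilon>0$, $\ \Phi_q(\Pi_{\mathcal E}(e-\varepsilon g))\le\Phi_q(e)-\varepsilon\langle R_q(e),g\rangle+\rho\varepsilon^2|g|^2$.*

*Proof.* Put $f=q-r$, which is $M$-Lipschitz on $\mathcal E$, and $P=P_q(e)$. For any center $e\in\mathbb R^K$ and any $u\in\mathcal E$, strong convexity gives

$$f(u)+\rho|u-e|^2\ge\Phi_q(e)+\tfrac\rho2|u-P|^2.$$

Adding this inequality for two centers shows that $P_q$ is 2-Lipschitz. Adding it for $q$ and $q'$ gives $\rho|P_q(e)-P_{q'}(e)|^2\le2\|q-q'\|_\infty$. Taking $u=e\in\mathcal E$ gives $f(e)-f(P)\ge\frac32\rho|e-P|^2$. Parts 1 and 2 follow.

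For part 3,

$$\langle s-\nabla r(e),e-P\rangle\ge f(e)-f(P)-\tfrac\rho2|e-P|^2\ge\rho|e-P|^2.$$

For part 4, use $P$ as a candidate in the minimum and note that $|\Pi_{\mathcal E}(e-\varepsilon g)-P|\le|e-\varepsilon g-P|$. ∎

We can now prove the main result.

**Theorem 1.** *Assume (A1), (A2), $\sum_t\varepsilon_t=\infty$ and $\sum_t\varepsilon_t^2<\infty$. Suppose that one of the following holds.*

- *(a) The batches are independent, $n_t\to\infty$, and $\sum_t|n_{t+1}^{-1/2}-n_t^{-1/2}|<\infty$. This includes every nondecreasing unbounded sequence $n_t$.*
- *(b) The recourse is linear and $\sum_t\varepsilon_t/n_t<\infty$. The batches may depend on one another arbitrarily.*
- *(c) The batches are independent, $n_t\to\infty$, $\mathcal E$ is compact, and $p(\mathcal E^*)$ has empty interior.*

*Then a.s. the iterates are bounded, $p(e^{(t)})$ converges, and $\operatorname{dist}(e^{(t)},\mathcal E^*)\to0$.*

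Case (c) is the classical Sard-type argument, included for Corollary 1.

*Proof.* Put $g_t=D_t-\nabla r(e^{(t)})$ and $a_t=|R(e^{(t)})|$. Then $|g_t|\le M$ and $|a_{t+1}-a_t|\le6\rho M\varepsilon_t$. In each case we construct, a.s., a convergent real sequence $Y_t$ such that

$$Y_t-\Phi(e^{(t)})\to0,\qquad Y_{t+1}\le Y_t-\varepsilon_t\big(a_t^2/4-o(1)\big).\tag{3}$$

This suffices. Suppose that $a_t\ge2\delta>0$ for arbitrarily large $t$. For such a $t$, let $t'$ be the first index with $\sum_{s=t}^{t'-1}\varepsilon_s\ge\delta/6\rho M$. Then $a_s\ge\delta$ for $t\le s<t'$. For large $t$, (3) gives $Y_{t'}\le Y_t-\delta^3/48\rho M$, contradicting convergence.

So $a_t\to0$, and $F(e^{(t)})$ converges by Lemma 4.4(1). The iterates are then bounded by (A2), and every limit point is a zero of $R$.

*Case (a).* Write $\Phi_t,R_t$ for $\Phi_q,R_q$ with $q=\bar c_{n_t}$. Let $\mathbb E_t$ denote expectation given the earlier batches. Taking $\mathbb E_t$ in the subgradient inequality for $D_t$ shows that

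$$\mathbb E_tD_t\in\partial\bar c_{n_t}(e^{(t)}).\tag{4}$$

Put $\gamma_t=\|\bar c_{n_{t+1}}-\bar c_{n_t}\|_\infty$ and $m_t=-\varepsilon_t\langle R_t(e^{(t)}),g_t-\mathbb E_tg_t\rangle$. Lemma 4.4 gives

$$\Phi_{t+1}(e^{(t+1)})\le\Phi_t(e^{(t)})-\tfrac12\varepsilon_t|R_t(e^{(t)})|^2+m_t+\rho M^2\varepsilon_t^2+\gamma_t.$$

By Lemma 4.1, $\sum_t\gamma_t<\infty$. The $m_t$ are martingale differences bounded by $4M^2\varepsilon_t$, so $\sum_tm_t$ converges a.s. Define

$$Y_t=\Phi_t(e^{(t)})+\sum_{s\ge t}\big(m_s+\rho M^2\varepsilon_s^2+\gamma_s\big).$$

Then $Y_{t+1}\le Y_t-\frac12\varepsilon_t|R_t(e^{(t)})|^2$. By Lemmas 4.1 and 4.4(2), $\Phi_t\to\Phi$ and $R_t\to R$ uniformly on $\mathcal E$, so (3) holds. The sequence $Y_t$ is nonincreasing, and it is bounded below because $\Phi\ge\inf_{\mathcal E}F>-\infty$. Hence it converges.

*Case (b).* Let $b_t=\operatorname{dist}(D_t,\partial c(e^{(t)}))$. Lemmas 4.2 and 4.3 hold uniformly in $e$. Whatever the dependence between batches, they give $\mathbb Eb_t^2\le\kappa^2\sigma^2/n_t$. By Lemma 4.4 and $a_tb_t\le a_t^2/4+b_t^2$,

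$$\Phi(e^{(t+1)})\le\Phi(e^{(t)})-\tfrac14\varepsilon_ta_t^2+\varepsilon_tb_t^2+\rho M^2\varepsilon_t^2.\tag{5}$$

The last two terms are a.s. summable. Let $Y_t$ be $\Phi(e^{(t)})$ plus their tail sum from $t$. This sequence satisfies (3), is nonincreasing, and is bounded below.

*Case (c).* Define $m_t$ with $R$ in place of $R_t$, and let $Y_t=\Phi(e^{(t)})+\sum_{s\ge t}(m_s+\rho M^2\varepsilon_s^2)$. By (4), Lemma 4.4(3) and $R_t\to R$, we have $\langle R(e^{(t)}),\mathbb E_tg_t\rangle\ge a_t^2/2-o(1)$. Thus (3) holds. Moreover, $Y_t$ is bounded and $Y_{t+1}-Y_t\to0$.

Suppose $\liminf Y_t<\limsup Y_t$. Choose $y$ strictly between them and outside $F(\mathcal E^*)=\Phi(\mathcal E^*)$. By compactness there is $\delta>0$ such that $|R|\ge\delta$ on $\{e\in\mathcal E:|\Phi(e)-y|\le\delta\}$. For large $t$, an upcrossing $Y_t\le y<Y_{t+1}$ would force $a_t\ge\delta$, and then $Y_{t+1}\le Y_t$ by (3). This is impossible, so $Y_t$ converges. ∎

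**Corollary 1.** *Assume (A1), (A2), the step-size conditions of Theorem 1, independent batches, $n_t\to\infty$, and compact $\mathcal E$. For Lebesgue-almost every price shift $a\in\mathbb R^K$, the iterates for the revenue $r(e)+\langle a,e\rangle$ converge a.s. to a single stationary point.*

*Proof.* If $e$ is stationary for the shifted revenue, then $R(e+a/2\rho)=a$, where $R$ refers to the unshifted problem. Since $R$ is Lipschitz, the area formula gives

$$\int\#\big(R^{-1}(a)\cap B\big)\,da=\int_B|\det\nabla R|<\infty$$

for every ball $B$. So for almost every $a$ the stationary set is finite. Apply case (c) and note that $e^{(t+1)}-e^{(t)}\to0$. ∎

**Theorem 2.** *Assume (A1), (A2) and linear recourse. Put $\Delta=\max_{\mathcal E}p-p(e^{(0)})$.*

*(i) For any positive step sizes, any sample sizes and any dependence between batches,*

$$\sum_{t<T}\varepsilon_t\,\mathbb E|R(e^{(t)})|^2\le4\Delta+4\rho M^2\sum_{t<T}\varepsilon_t^2+4\kappa^2\sigma^2\sum_{t<T}\frac{\varepsilon_t}{n_t}.$$

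*In particular, if one batch of $N$ scenarios is reused and $\varepsilon_t=T^{-1/2}$, then an iterate chosen uniformly from the first $T$ satisfies*

$$\mathbb E|R|^2\le\frac{4(\Delta+\rho M^2)}{\sqrt T}+\frac{4\kappa^2\sigma^2}{N}.$$

*(ii) For every $k\ge2$ and $N\ge k^2$ there are two instances, differing only in the distribution, with $d=2$, $V=4$, $L=2$, $\rho=1$ and $\kappa^2=1+k^2$. Any estimator $\hat e\in\mathcal E$ based on $N$ scenarios has $\mathbb E|R(\hat e)|^2\ge\kappa^2/128N$ on one of them.*

*Proof.* For (i), sum (5) and take expectations.

For (ii), let $X=[-k,k]$, $\mathcal E=[-1,1]$, $r=0$ and $H=|e-x/k|+\xi x$. Here $\xi\in\{-1,1\}$ has mean $\theta=\pm1/(4\sqrt N)$. On $X$ we have $\xi x=\max_{i=\pm1}\{ix-2k\mathbf 1_{i\ne\xi}\}$. So $H$ has the form (1), with the four slopes $(i-s/k,s)$ for $i,s=\pm1$. The largest ratio in the definition of $\kappa$ is attained on the ray $(k,1)$.

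Since $k|\theta|\le1$, we have $c(e)=k\theta e$ on $\mathcal E$. Hence $|R(e)|=k|\theta|$ whenever $\theta e\ge0$. The Kullback–Leibler divergence between the two sample laws is at most $4N\theta^2=1/4$. By Pinsker's inequality their total variation distance is below $1/2$. So under one of them, $\theta\hat e\ge0$ with probability at least $1/4$. This gives $\mathbb E|R(\hat e)|^2\ge k^2/64N\ge\kappa^2/128N$. ∎

**Remark 1.** Suppose that the recourse is linear and, as in WGS, that $h$ is differentiable in $e$ on $X\times\mathcal E$. Any average of separately chosen second-stage multipliers at an SAA minimizer $x_n$ lies in $\partial_eh_n(x_n,e)$. That set contains $\partial c_n(e)$ and lies within $\eta_n$ of $\nabla_eh(x_n,e)$. Therefore Theorems 1(b) and 2(i) hold for every such choice, with $\kappa+2$ in place of $\kappa$. This covers the geometric sample sizes used by WGS.

## 5 A COUNTEREXAMPLE FOR NON-MONOTONE SAMPLE SIZES

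We now show that the variation condition in Theorem 1(a) cannot be deleted. We build a profit that can be lowered along almost stationary paths, and realize it by a linear program. Small changes in $n_t$ then steer the iterates along these paths.

Throughout, $K=52$ and $\mathcal E=[0,2]^K$. Constants $C$ may depend on the example.

### 5.1 The Profit Function

The phenomenon in the next lemma goes back to Whitney (1935). We need a version in which every summand involves few variables relative to its smoothness.

**Lemma 5.1.** *There are a function $F$ and a point $e^\circ\in\mathcal E$ such that $F$ is a finite sum of $C^9$ functions of at most eight variables each. Writing $e=(u,y)\in\mathbb R^{51}\times\mathbb R$, they satisfy:*

1. *$\partial_yF\ge0$ and $|\nabla_uF|\le Cy$ on $\mathcal E$;*
2. *$e^\circ$ is not stationary for $F$ on $\mathcal E$;*
3. *for every $\delta>0$ there is a Lipschitz path $\gamma:[0,S]\to\mathcal E$ from $0$ to $e^\circ$ with $|\gamma'+\nabla F(\gamma)|\le\delta$ almost everywhere.*

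*Proof.* Let $\lambda=10^{-1/50}$ and $f_i=\varphi^{-i}$, where $\varphi$ is the golden ratio. Then $f_i=f_{i+1}+f_{i+2}$. Write $u=(u_0,\dots,u_{50})$. For $i\ge1$, let $j(i)\in\{1,\dots,50\}$ be congruent to $i$ modulo 50, and put $\theta_i=u_{j(i)}/\lambda^i$.

Choose smooth functions $\chi,\nu,\zeta$ as follows.

- $\chi$ is even and 2-periodic, equal to 0 on $[0,0.4]$ and to 1 on $[0.6,1]$.
- $\nu$ is even and 2-periodic, equal to 1 on $[0.35,0.65]$ and to 0 on $[0,0.3]\cup[0.7,1]$.
- $\zeta$ equals 1 near $(-\infty,1]$ and 0 near $[1/\lambda,\infty)$.

Put $\zeta_i=\zeta(u_0/\lambda^i)$ and $S_i=\sum_{m=i}^{i+2}f_m\chi(\theta_m)$. Define

$$W(u)=\sum_{i\ge1}\Big[f_i\zeta_i\chi(\theta_i)-\zeta_{i+2}\,\nu(\theta_i)\nu(\theta_{i+1})\nu(\theta_{i+2})\,(S_i-f_i)\Big].$$

The derivatives of the $i$th term up to order 9 are $O(f_i\lambda^{-9i})$. These bounds are summable because $\lambda^{-9}=10^{0.18}<\varphi$. Grouping terms by $j(i)$ expresses $W$ as a sum of 50 functions of class $C^9$, each depending on $u_0$ and three other variables.

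Encode a finitely supported sequence $s_i\in[0,1]$ by $u_j=\sum_{j(i)=j}s_i\lambda^i$. If the entries before $s_i$ are 0 or 1, then modulo 2 the number $\theta_i$ equals $s_i$ plus a tail in $[0,1/9]$. If also $s_i\in\{0,1\}$, then $\chi(\theta_i)=s_i$ and $\nu(\theta_i)=0$ in a neighborhood of $u$. Near a point with $u_0=\lambda^n$, we have $\zeta_i=1$ for $i\le n$ and $\zeta_i=0$ for $i>n$.

Fix a large $N$. We use three moves on 0–1 sequences supported in $\{1,\dots,N\}$.

*Change of depth.* If $s_i=0$ for all $i>n$, move $u_0$ within $[\lambda^N,\lambda^n]$. Along this move $W$ is locally constant, with value $\sum_is_if_i$.

*Carry at level $i\le N-2$.* Suppose $(s_i,s_{i+1},s_{i+2})=(0,1,1)$, all later entries vanish, and $u_0=\lambda^{i+2}$. Move these three entries along $(\tau,1-\tau,1-\tau)$ for $0\le\tau\le1$. Their tails are zero. Near this segment,

$$W=\text{const}+S_i-\nu(\theta_i)\nu(\theta_{i+1})\nu(\theta_{i+2})(S_i-f_i).$$

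For $0.35<\tau<0.65$, the product of the three $\nu$ factors is locally 1. For $\tau<0.4$ or $\tau>0.6$, we have $S_i=f_i$ locally. So $\nabla W=0$ along the whole segment.

*Direct write at level $i\in\{N-1,N\}$.* Suppose all entries from $i$ onward vanish and $u_0=\lambda^i$. Raise $s_i$ from 0 to 1. Near this segment $W=\text{const}+f_i\chi(\theta_i)$, so $|\nabla W|\le C(\varphi\lambda)^{-N}$.

Whenever all entries from $i$ onward vanish, these moves can set $s_i=1$ and leave all later entries zero. For $i\ge N-1$, use a direct write. For smaller $i$, use downward induction: set entry $i+1$, then entry $i+2$, then carry. Changes of depth connect these steps.

Taking $i=1$ gives polygonal paths in $[0,2]^{51}$ from $u^-=(1,0,\dots,0)$ to $u^+=(\lambda,\lambda,0,\dots,0)$. Along them $\sup|\nabla W|\to0$ as $N\to\infty$, because $\varphi\lambda>1$. Also $W(u^-)=0$, and $W=f_1$ near $u^+$.

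Let $\psi$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, with $\psi'>0$ on $(0,1)$. Put

$$F(u,y)=\psi(y)W(u)^2,\qquad e^\circ=(u^+,\tfrac12).$$

Expanding the square gives summands with at most eight variables. Property 1 is immediate, and property 2 holds because $\partial_yF(e^\circ)>0$.

For property 3, go from $0$ to $(u^-,0)$ and then to $(u^-,1)$. On these segments $\nabla F=0$. Follow one of the polygonal paths at height $y=1$ to $(u^+,1)$, and then lower $y$ slightly. We can arrange that $|\nabla F|\le\delta/2$ along this entire route, and we traverse it at speed $\delta/2$. Finally, follow the gradient flow $y'=-f_1^2\psi'(y)$, $u=u^+$, which reaches $e^\circ$ in finite time. ∎

### 5.2 Realization by a Linear Program

**Lemma 5.2.** *On $B=(-3,3)^K$ we can write $F(e)=\mathbb EH^0(e,\omega)-A_0|e|^2$. Here $A_0>0$, and $H^0$ has the form (1) with bounded intercepts and no dependence on $x$.*

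*Proof.* Let $\mathcal C$ be the class of functions with such a representation. It is closed under sums and positive multiples.

First, $\mathcal C$ contains every ridge function $g(\langle a,e\rangle)$ with $g\in C^2$. On a bounded interval $I$, and for large $A_1$,

$$g(t)+A_1t^2=\text{affine}+\int_I(t-s)_+\,(g''(s)+2A_1)\,ds,$$

with a positive density. The remaining term $-A_1\langle a,e\rangle^2$ equals $-A_1|a|^2|e|^2$ plus a sum of squares of linear forms. Each such square is represented by the same formula.

Now let $f$ be a summand of $F$, depending on $k\le8$ variables. After multiplying by a cutoff we may assume $f\in C_c^{k+1}(\mathbb R^k)$. Put $\Psi(z)=\max(0,z_1,\dots,z_k)$. As distributions, $\sum_i\partial_i\Psi=1-\prod_i\mathbf 1_{z_i\le0}$. Hence the operator $\mathcal D=\partial_1\cdots\partial_k\sum_i\partial_i$ sends $\Psi$ to $(-1)^{k+1}$ times the Dirac mass. It follows that $f=\Psi*\mu$, where $\mu=(-1)^{k+1}\mathcal Df$ is continuous and compactly supported.

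Let $G(z)=\sum_i|z_i|+\sum_{i<j}|z_i-z_j|$. Along a generic line, every jump in the slope of $\Psi$ is dominated by a simultaneous jump in the slope of $G$. So $G-\Psi$ is convex and piecewise linear. Splitting $\mu$ into positive and negative parts gives

$$f=\Psi*\mu^++(G-\Psi)*\mu^--G*\mu^-.$$

The first two terms are mixtures of translates of fixed convex piecewise linear functions, so they belong to $\mathcal C$. The third is a sum of $C^2$ ridge functions, because the one-dimensional marginals of $\mu^-$ have continuous densities. ∎

Next we add dispatch variables that leave the true cost unchanged but create a bias.

**Lemma 5.3.** *There is an instance with linear recourse, $r(e)=A_0|e|^2$ and $p=-F$ on $B$, in which $\nabla_eh$ exists and is continuous on $X\times B$. It satisfies*

$$\nabla r-\nabla\bar c_n=-\nabla F+\beta_n\quad\text{on }B,$$

*for constant vectors $\beta_n$. Moreover, there is an integer $Q$ such that, for all large $k$, the convex hull of $\beta_k,\dots,\beta_{k+Q-1}$ contains a ball about $0$.*

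*Proof.* Let $m_1,\dots,m_K$ be distinct odd primes. Let $\xi_j$ be a Bernoulli$(1/m_j)$ variable standardized to mean 0 and variance 1. Let $\xi'$ be a standardized Bernoulli$(1/2)$ variable, and let $U$ be uniform on $[0,1]$. Choose $\Lambda$ larger than every possible value of $|\xi_j|$ and $|\xi'|$. For $x_j,x_j'\in[-4,4]$, define

$$H=H^0+\sum_{j=1}^K\big[\xi_jx_j+\Lambda(x_j-e_j-U)_++\xi'x_j'+\Lambda(x_j'+e_j-U)_+\big].$$

Each $\xi$ takes two values. So on $X$ the terms $\xi x$ have the form (1), as in the proof of Theorem 2(ii). Averaging over $U$ makes $\nabla_eh$ continuous. On $B$, the added terms have nonnegative expectation, which vanishes at $x_j=x_j'=-4$. Thus $c=\mathbb EH^0$ on $B$.

Consider the sampled minimization over $x_j$, and let $\bar\xi_j$ be the sample mean. If $\bar\xi_j\ge0$, then $x_j=-4$ is optimal and the value does not depend on $e_j$. If $\bar\xi_j<0$, the unconstrained minimum has $x_j-e_j\in[0,1]$. It is therefore feasible, and its value is $\bar\xi_je_j$ plus a constant. The variable $x'_j$ behaves in the same way with $e_j$ replaced by $-e_j$. The formula for $\nabla\bar c_n$ follows, with

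$$\beta_{n,j}=\mu_{1/m_j}(n)-\mu_{1/2}(n).$$

Here $\mu_\pi(n)$ is the expected negative part of the mean of $n$ standardized Bernoulli$(\pi)$ variables.

Let $Z$ be binomial with parameters $n$ and $\pi$. Put $m=\lfloor n\pi\rfloor$ and $\theta=n\pi-m$. De Moivre's identity (Diaconis and Zabell 1991) states that $\mathbb E(n\pi-Z)_+=(n-m)\pi\,\mathbb P(Z=m)$. Stirling's formula then gives

$$\mu_\pi(n)=\frac{c_0}{\sqrt n}\Big(1+\frac{J}{n}+O(n^{-2})\Big),\qquad J=\frac1{12}+\frac{\theta(1-\theta)-1/6}{2\pi(1-\pi)},$$

where $c_0>0$ is an absolute constant.

For $\pi=1/2$ and even $n$, we have $J=-1/4$. For $\pi=1/m_j$, we have $J<-1/4$ when $n\equiv0$, and $J>0$ when $n\equiv(m_j-1)/2$, modulo $m_j$. Put $Q=2\prod_jm_j$. By the Chinese remainder theorem, for large $k$ the vectors $\beta_k,\dots,\beta_{k+Q-1}$ meet every open orthant. They lie in no closed half-space bounded by a hyperplane through $0$. Hence $0$ is interior to their convex hull. ∎

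### 5.3 Failure of Convergence

**Theorem 3.** *Consider the instance of Lemma 5.3 on $\mathcal E=[0,2]^{52}$, with independent batches. Fix any step sizes with $\sum_t\varepsilon_t=\infty$ and $\sum_t\varepsilon_t^2<\infty$, any starting point, and any measurable rule for Step 2 of Algorithm 1. There are deterministic sample sizes $n_t$ and a nondecreasing sequence $k_t\to\infty$, with*

$$k_t\le n_t<k_t+Q,$$

*such that the non-stationary point $e^\circ$ is a.s. a limit point of the iterates.*

*Proof.* We first construct random sample sizes, in consecutive stages indexed by all sufficiently large $k$. Let $\delta_k>0$ be the radius given by Lemma 5.3. Given deterministic controls $v_t$ with $|v_t|\le\delta_k$, draw $n_t$ from $\{k,\dots,k+Q-1\}$ so that $\mathbb E\beta_{n_t}=v_t$. The draws are independent of each other and of the scenarios. By (4),

$$e^{(t+1)}=\Pi_{\mathcal E}\big(e^{(t)}+\varepsilon_t(-\nabla F(e^{(t)})+v_t+Z_t)\big),$$

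where the $Z_t$ are uniformly bounded martingale differences. Each stage has two phases.

*Reset.* Take $v_t=-\delta(1,\dots,1)$ with $\delta=\delta_k/\sqrt K$, and write $e^{(t)}=(u^{(t)},y^{(t)})$. The projection acts coordinatewise and fixes $0$, and $s\ge s^2/2$ on $[0,2]$. Lemma 5.1(1) therefore gives

$$\mathbb E(y^{(t+1)})^2\le(1-\delta\varepsilon_t)\,\mathbb E(y^{(t)})^2+C\varepsilon_t^2,$$

$$\mathbb E|u^{(t+1)}|^2\le(1-\delta\varepsilon_t)\,\mathbb E|u^{(t)}|^2+C\varepsilon_t\big(\mathbb Ey^{(t)}+\varepsilon_t\big).$$

Since $\sum_t\varepsilon_t=\infty$ and $\varepsilon_t\to0$, the first recursion tends to zero, and then so does the second. We may thus end this phase at an arbitrarily late deterministic time $t_1$, with $\mathbb E|e^{(t_1)}|^2$ arbitrarily small.

*Tracking.* Let $\gamma:[0,S]\to\mathcal E$ be the path of Lemma 5.1(3) for the tolerance $\delta_k$. Put $s_t=\sum_{i=t_1}^{t-1}\varepsilon_i$, and let $t_2$ be the last index with $s_{t_2}\le S$. For $t_1\le t<t_2$, let $v_t$ be the average of $\gamma'+\nabla F(\gamma)$ over $[s_t,s_{t+1}]$. Then $|v_t|\le\delta_k$ and

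$$\gamma(s_{t+1})=\gamma(s_t)+\varepsilon_t\big(-\nabla F(\gamma(s_t))+v_t\big)+O(\varepsilon_t^2).$$

The projection is nonexpansive and $\nabla F$ is Lipschitz on $\mathcal E$. So $d_t=\mathbb E|e^{(t)}-\gamma(s_t)|^2$ satisfies $d_{t+1}\le(1+C\varepsilon_t)d_t+C\varepsilon_t^2$. Consequently,

$$d_{t_2}\le\exp(CS)\Big(\mathbb E|e^{(t_1)}|^2+C\sum_{t\ge t_1}\varepsilon_t^2\Big),\qquad|\gamma(s_{t_2})-e^\circ|\le C\varepsilon_{t_2}.$$

The duration $S$ does not depend on $t_1$. A long enough reset therefore ensures $\mathbb E|e^{(t_2)}-e^\circ|^2\le2^{-k}$. Stage $k$ ends at $t_2$.

These bounds are summable in $k$, so the iterates at the ends of the stages converge to $e^\circ$ a.s. By Fubini's theorem, for almost every realization of $(n_t)$ this holds a.s. with respect to the scenarios. Fix one such realization, and let $k_t$ be the index of the stage containing $t$. ∎

The example satisfies (A1), (A2) and all three conditions of WGS. By Theorem 1(a), replacing $n_t$ by $k_t$ restores convergence, although no batch changes by $Q$ scenarios or more. The example is a general two-stage linear program. We do not know whether the same failure can occur for the specific power-network constraints of WGS.

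## REFERENCES

Atenas, F., A. Jofré, P. Pérez-Aros, and D. Torregrosa-Belén. 2026. "A Proximal Subgradient Method for Nonconvex Stochastic Optimization under the Kurdyka–Łojasiewicz Condition". arXiv:2608.05460.

Benaïm, M. 1996. "A Dynamical System Approach to Stochastic Approximations". *SIAM Journal on Control and Optimization* 34:437–472.

Bolte, J., T. Le, É. Moulines, and E. Pauwels. 2024. "Inexact Subgradient Methods for Semialgebraic Functions". arXiv:2404.19517.

Cook, W., A. M. H. Gerards, A. Schrijver, and É. Tardos. 1986. "Sensitivity Theorems in Integer Linear Programming". *Mathematical Programming* 34:251–264.

Davis, D., and D. Drusvyatskiy. 2019. "Stochastic Model-Based Minimization of Weakly Convex Functions". *SIAM Journal on Optimization* 29:207–239.

Davis, D., D. Drusvyatskiy, S. Kakade, and J. D. Lee. 2020. "Stochastic Subgradient Method Converges on Tame Functions". *Foundations of Computational Mathematics* 20:119–154.

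Diaconis, P., and S. Zabell. 1991. "Closed Form Summation for Classical Distributions: Variations on a Theme of de Moivre". *Statistical Science* 6:284–302.

Ghadimi, S., and M. Wang. 2018. "Approximation Methods for Bilevel Programming". arXiv:1802.02246.

Karandikar, R. L., and M. Vidyasagar. 2023. "Convergence Rates for Stochastic Approximation: Biased Noise with Unbounded Variance, and Applications". arXiv:2312.02828.

Levy, D., Y. Carmon, J. C. Duchi, and A. Sidford. 2020. "Large-Scale Methods for Distributionally Robust Optimization". arXiv:2010.05893.

Li, X., and A. Milzarek. 2022. "A Unified Convergence Theorem for Stochastic Optimization Methods". In *Advances in Neural Information Processing Systems* 35.

Mairal, J., F. Bach, J. Ponce, and G. Sapiro. 2010. "Online Learning for Matrix Factorization and Sparse Coding". *Journal of Machine Learning Research* 11:19–60.

Mak, W.-K., D. P. Morton, and R. K. Wood. 1999. "Monte Carlo Bounding Techniques for Determining Solution Quality in Stochastic Programs". *Operations Research Letters* 24:47–56.

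Murota, K., H. Saito, and R. Weismantel. 2004. "Optimality Criterion for a Class of Nonlinear Integer Programs". *Operations Research Letters* 32:468–472.

Römisch, W., and R. Schultz. 1996. "Lipschitz Stability for Stochastic Programs with Complete Recourse". *SIAM Journal on Optimization* 6:531–547.

Ruan, F. 2024. "On the Uniform Convergence of Subdifferentials in Stochastic Optimization and Learning". arXiv:2405.10289.

Tadić, V. B., and A. Doucet. 2017. "Asymptotic Bias of Stochastic Gradient Search". *Annals of Applied Probability* 27:3255–3304.

Tian, L., and J. O. Royset. 2026. "Lipschitzian SLLNs for Random Functions". arXiv:2607.20411.

van der Vaart, A. W., and J. A. Wellner. 1996. *Weak Convergence and Empirical Processes*. New York: Springer.

Whitney, H. 1935. "A Function Not Constant on a Connected Set of Critical Points". *Duke Mathematical Journal* 1:514–517.

Wollega, E. D., S. Ghosh, and M. S. Squillante. 2016. "Bi-Level Stochastic Approximation for Joint Optimization of Hydroelectric Dispatch and Spot-Market Operations". In *Proceedings of the 2016 Winter Simulation Conference*. IEEE.
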